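# Workload-Aware Differential Privacy for Predicate Queries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel composition answers a set $Q$ of counting queries with error governed by their maximum overlap. The best matrix mechanism has error governed by the factorization norm $\gamma_2(Q)$, which can be exponentially smaller. However, the known ways of approaching this error on a general workload take time polynomial in the size of the domain, and hence exponential in the number of attributes. We give a polynomial-time $(\epsilon,\delta)$-differentially private mechanism for predicate queries, i.e., conjunctions of arbitrary predicates on any number of attributes. The queries may be chosen adaptively. With high probability, each answer has relative error at most $\alpha$, or additive error at most $1/\epsilon$ times a polynomial in $\gamma_2(Q)$, $1/\alpha$ and the logarithms of the other parameters. The mechanism is not told $\gamma_2(Q)$, which is NP-hard to estimate even up to a polynomial. If error $\alpha n$ is acceptable on data sets of at most $n$ rows, then $\gamma_2(Q)$ can be replaced by the largest norm of an overlapping subset of $Q$. Our polynomials have large degree, so the results establish feasibility and are not a practical proposal.

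## 1 Introduction

The noise needed to answer queries privately depends on how the queries are related. Parallel composition [19] exploits disjointness. Smith et al. [25] showed that its best use is determined by the *maximum overlap* $\gamma(Q)$, the largest number of queries that one row of the domain satisfies. With Gaussian noise, the error scales as $\sqrt{\gamma(Q)}$. Matrix mechanisms [16] also exploit linear dependencies among the queries. The error of the best one scales as $\gamma_2(Q)\le\sqrt{\gamma(Q)}$. On sufficiently large data sets, this is the optimal additive error up to logarithmic factors [7].

We study the setting of [25]. A custodian holds a table with $m$ attributes, and an analyst submits predicate queries online. The domain is too large to enumerate, so the running time must be polynomial in the total number $M$ of attribute values. Smith et al. turned to parallel composition because workload-aware mechanisms did not scale to such domains.

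Two lines of work have since advanced. Scalable matrix mechanisms now exist, and are optimal for particular workloads such as marginals [13, 15, 28]. Online mechanisms now compete with $\gamma_2(Q)$ on every workload, but take time polynomial in the domain size [20, 21]. Neither line tells us whether an efficient custodian can exploit whatever structure an arbitrary predicate workload has. We show that it can, up to a polynomial loss and a small relative error.

- We give a polynomial-time $(\epsilon,\delta)$-differentially private mechanism for $t$ adaptively chosen predicate queries on at most $n$ rows (Theorem 2(a)). With probability $1-\beta$, the answer to every query $q$ has error at most
$$
\max\left\{\alpha\, q(D),\ \left(\frac{(2+\gamma_2(Q))\log(nM)}{\alpha}\right)^{O(1)}\frac{\log(t/\beta)\log(1/\delta)}{\epsilon}\right\}.
$$
Thus, whenever some matrix mechanism has polylogarithmic error, one efficient online mechanism has polylogarithmic error up to a factor of, say, $1\pm0.01$. To our knowledge, no such guarantee was known for conjunctions of unbounded width, even offline.
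- For error $\alpha n$, the same bound holds with the largest norm of an *overlapping* subset of $Q$ in place of $\gamma_2(Q)$ (Theorem 2(b)). This is a form of parallel composition for the factorization norm.
- We observe that such a bound cannot be reached by computing a good factorization together with its cost, unless P = NP (Section 4). Our mechanism learns the structure it needs privately from the data.

The proof starts from a property of conjunctions. If several queries overlap, deleting some attributes from all of them does not increase their factorization norm (Section 3). Any long list of queries with large counts contains many that overlap. Such queries can therefore be learned one predicate at a time, with errors that add instead of multiplying (Section 5). Queries with small counts are reduced to this case by running many learners on small groups of rows, where each row lies in few groups (Section 6).

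## 2 Differential Privacy and Threshold Comparisons

### 2.1 Preliminaries

The domain is $\mathbb D=A_1\times\cdots\times A_m$, where the attributes $A_a$ are finite sets. Put $M=\sum_a|A_a|$. A data set $D$ is a multiset of rows, and $f(D)=\sum_{x\in D}f(x)$. We assume a public bound $n\ge|D|$, which is not needed for privacy. We take $n,M\ge2$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. We write $\log$ for $\log_2$ and $|u|$ for the Euclidean norm of a vector $u$.

Two data sets are *neighboring* if one is obtained from the other by adding a row. An interactive mechanism is *$(\epsilon,\delta)$-differentially private* if
$$\Pr_D[\mathcal E]\le e^\epsilon\Pr_{D'}[\mathcal E]+\delta$$
for every analyst, all neighboring $D,D'$, and every set $\mathcal E$ of transcripts [6]. Running time counts operations on real numbers and tosses of biased coins.

### 2.2 Comparisons Charged Only on Ties

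Our mechanisms access $D$ through one operation, a variant of tests in [3, 5, 14]. Call an object *public* if it is determined by the earlier queries and outcomes. Every row of the domain has a public *charge*, initially zero. Fix an integer cap $C\ge1$, and put $b=8\sqrt C\ln(1/\delta)/\epsilon$.

**Comparison.** To compare a public function $f:\mathbb D\to[0,1]$ with a public number $z$, let $S$ be the sum of $f$ over the rows of $D$ whose charge is less than $C$. Toss two independent coins, each showing heads with probability $1/(1+e^{-(S-z)/b})$. The outcome is ABOVE for two heads, BELOW for two tails, and TIE otherwise. On a TIE, every row with $f(x)\ne0$ is charged 1. Charges need only be computed for the rows of $D$.

**Lemma 1.** *A mechanism that accesses $D$ only through a bounded number of comparisons is $(\epsilon,\delta)$-differentially private. Let $\eta=b\ln(2N/\beta)$. With probability at least $1-\beta$, each of the first $N$ comparisons returns ABOVE if $S>z+\eta$ and BELOW if $S<z-\eta$.*

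*Proof.* See Appendix A. ∎

A comparison is *faithful* if it behaves in this way and $S=f(D)$. Note that $\eta\ge1$.

**Measurement.** If $0\le f(D)\le c$, we *measure* $f$ by binary search on $[0,c]$. The search stops at the first TIE, or when the interval has length at most 1. With faithful comparisons, it finds $f(D)$ to within $2\eta$ and makes at most one TIE.

## 3 Predicate Queries and the Factorization Norm

### 3.1 Definitions

A *literal* is a pair $(a,v)$ with $v\in A_a$. A *predicate query* is given by a table of $M$ bits $q(a,v)$, and
$$q(x)=\prod_{a=1}^m q(a,x_a).$$
For a row $w$, let $Q_w=\{q\in Q:q(w)=1\}$. The maximum overlap is $\gamma(Q)=\max_w|Q_w|$.

**Definition 1 (Factorization norm).** $\gamma_2(Q)$ is the least $\Gamma$ for which there are vectors $\mathbf e_q$ and $\mathbf v_x$ with
$$q(x)=\mathbf e_q\cdot\mathbf v_x,\qquad|\mathbf e_q|\le1,\qquad|\mathbf v_x|\le\Gamma\qquad(q\in Q,\ x\in\mathbb D).$$
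The *overlap norm* is $\gamma_2^{\rm ov}(Q)=\max_w\gamma_2(Q_w)$.

The overlap norm is the maximum weight overlap of [25] with $\gamma_2$ as the composition function. Restricting a factorization, and taking the $\mathbf e_q$ orthonormal, give respectively
$$\gamma_2^{\rm ov}(Q)\le\gamma_2(Q)\le\sqrt{\gamma(Q)}.$$

**Example 1.** Fix $k$ orderings of $m$ binary attributes, unknown to the custodian. Each query picks a prefix of every ordering and asks that all these attributes equal 1. All the queries overlap, so parallel composition saves nothing. For one ordering, a query compares the length of its prefix with the position of the first zero, and the binary tree factorization has norm $O(\log m)$. Taking tensor products gives $\gamma_2(Q)=O(\log m)^k$.

### 3.2 Overlapping Queries and Hybrid Rows

The following fact is standard.

**Lemma 2.** *If all $2^d$ answer patterns of some $d$ queries in $Q$ occur on $\mathbb D$, then $\gamma_2(Q)\ge\sqrt d/2$.*

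*Proof.* Choose uniform signs $\sigma_i$, and a row $x$ that satisfies exactly those $q_i$ with $\sigma_i=1$. Then
$$d/2=\mathbb E\sum_i\sigma_iq_i(x)\le\gamma_2(Q)\,\mathbb E\Big|\sum_i\sigma_i\mathbf e_{q_i}\Big|\le\gamma_2(Q)\sqrt d.\qquad∎$$

Let $V(x,q)=\{a:q(a,x_a)=0\}$ be the set of attributes on which $x$ violates $q$.

**Lemma 3 (Hybrid rows).** *Suppose $\gamma_2(Q_w)\le\Gamma$, as witnessed by vectors $\mathbf e_q,\mathbf v_x$. Let $x$ be any row.*

1. *For every $Z\subseteq[m]$ there is a vector $\mathbf v$ with $|\mathbf v|\le\Gamma$ and $\prod_{a\in Z}q(a,x_a)=\mathbf e_q\cdot\mathbf v$ for all $q\in Q_w$.*
2. *Some set of at most $4\Gamma^2$ attributes meets every non-empty $V(x,q)$ with $q\in Q_w$.*

*Proof.* Let $x^Z$ be the row that agrees with $x$ on $Z$ and with $w$ elsewhere. For $q\in Q_w$ we have $q(x^Z)=\prod_{a\in Z}q(a,x_a)$. This proves (1).

For (2), take an inclusion-minimal set $Z$ that meets all these sets. By minimality, each $a\in Z$ has a query $q_a\in Q_w$ with $V(x,q_a)\cap Z=\{a\}$. For $Y\subseteq Z$, we have $q_a(x^Y)=1$ exactly when $a\notin Y$. Lemma 2 gives $|Z|\le4\Gamma^2$. ∎

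## 4 Hardness of Computing a Factorization

The next proposition is a routine consequence of the hardness of approximating the clique number. It explains why our mechanism does not compute a factorization of the workload.

**Proposition 1.** *Let $\kappa\ge1$ be a constant. Unless P = NP, no polynomial-time algorithm, given a set $Q$ of $t$ predicate queries, outputs $g$ with*
$$\gamma_2(Q)\le g\le\big((2+\gamma_2(Q))\log(tM)\big)^\kappa.$$

*Proof.* See Appendix A. ∎

## 5 Connection to Online Learning

This section does not involve privacy. Let $P$ be a non-negative measure on $\mathbb D$ of total mass at most 1, and write $P(f)=\sum_xP(x)f(x)$. An *oracle of tolerance $\tau$* returns $P(f)$ to within $\tau$ for any $f:\mathbb D\to[0,1]$.

A *learner* holds a prediction $p(q)$ for every predicate query, which it computes without the oracle. A *counterexample* is a query with
$$P(q)\ge\xi\qquad\text{and}\qquad|p(q)-P(q)|\ge\xi.$$
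On receiving one, the learner may call the oracle and revise its predictions. The learner is not responsible for queries of mass less than $\xi$.

**Theorem 1.** *For $\Gamma\ge2$ and $\xi\in(0,1/2]$, there are $K=(\Gamma\log M/\xi)^{O(1)}$ and a learner that uses an oracle of tolerance $1/K$, with the following property. If all counterexamples lie in a set $Q$ of predicate queries with $\gamma_2^{\rm ov}(Q)\le\Gamma$, then the total number of counterexamples and oracle calls is at most $K$. As long as this total is at most $K$, each prediction, each revision, and each evaluation of an oracle function on a row takes time $\operatorname{poly}(M,K)$.*

### 5.1 The Learner

Set
$$d=\frac{4\Gamma^2}{\xi},\quad s=\Big\lceil2d\ln\frac8\xi\Big\rceil,\quad\lambda=\Big(\frac{\xi}{10s}\Big)^2,\quad\bar k=\Big\lceil\frac{3s\Gamma^2}{\xi\lambda}\Big\rceil,\quad\tau=\frac{\lambda}{24\bar k}.$$
The oracle has tolerance at most $\tau$. Note that $\tau\le\xi/8$.

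**Sampling attributes.** We first replace the $m$ predicates of a query by $s$ sampled ones. Each row $x$ puts a weight on every attribute, initially 1. Let $\pi_x$ be the probability distribution proportional to these weights.

A query $q$ *escapes* $x$ if $0<\pi_x(V(x,q))<1/(2d)$. To *reweight by $q$*, every row $x$ that $q$ escapes doubles its weights on $V(x,q)$. We store only the list of queries used for reweighting. Any $\pi_x$ can be recomputed from it.

Define
$$\tilde q(x)=\big(1-\pi_x(V(x,q))\big)^s.$$
Then $0\le\tilde q-q\le1$. Moreover, $\tilde q(x)-q(x)\le e^{-s/2d}\le\xi/8$ unless $q$ escapes $x$.

**Partial products.** Give the tuple $(x,a_1,\dots,a_s)$ the mass $P(x)\prod_j\pi_x(a_j)$. Let $\int$ and $\|\cdot\|$ denote the integral and the $L_2$ norm for this measure. Define the functions
$$q^{(j)}=q(a_j,x_{a_j}),\qquad F_{q,j}=q^{(1)}\cdots q^{(j)},\qquad F_{q,0}=1.$$
Then $\int F_{q,s}=P(\tilde q)$. The learner keeps a list $h_1,\dots,h_k$ of earlier counterexamples, called the *basis*. It is initially empty.

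**Moments.** A *triple* $(F,F',j)$ consists of an index $j\in[s]$ and two functions from $\{1\}\cup\{F_{h_i,j'}:i\in[k],\,j'\in[s]\}$. Its *moment* at a query $q$ is $\int FF'q^{(j)}$. We use two descriptions of this number.

- It equals $P(f)$, where $f(x)\in[0,1]$ is the expectation of $FF'q^{(j)}$ given $x$. The $a_i$ are independent given $x$, so $f(x)$ is a product of $s$ averages and is efficiently computable. One oracle call therefore estimates the moment.
- It equals $\sum_{a,v}\nu(a,v)q(a,v)$, where $\nu(a,v)=\int FF'\,\mathbf 1[a_j=a,\ x_a=v]$. The vector $\nu$ does not depend on $q$. We make it a probability vector by adding a dummy literal on which every query is zero.

For each triple, the learner keeps a probability vector $\hat\nu$ on these $M+1$ literals, initially uniform. Using $\hat\nu$ in place of $\nu$ gives the *estimated moments*.

**Prediction.** For $u=(u_1,\dots,u_s)$ with $u_j\in\mathbb R^k$, put $\psi_0=1$ and $\psi_j=\sum_iu_{j,i}F_{h_i,j}$. Define
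$$J(u)=\sum_{j=1}^s\big\|\psi_j-q^{(j)}\psi_{j-1}\big\|^2+\lambda|u|^2.$$
When the squared norms are expanded, every integral that appears is a moment at $q$ or at the always-true query $\top$. The same holds for $\int\psi_s$.

Let $\hat J$ be the quadratic function obtained by using estimated moments. If $\hat J$ has a unique minimizer $\hat u$, then $p(q)$ is the estimate of $\int\psi_s$ at $\hat u$. Otherwise $p(q)=0$. Thus a prediction requires solving one linear system.

**Revision.** Given a counterexample $q$, the learner makes the first of these updates that applies.

1. Ask the oracle for $P(\tilde q-q)$. If the answer is at least $3\xi/8$, reweight by $q$, empty the basis, and reset all vectors $\hat\nu$.
2. Ask for all moments at $q$ and at $\top$. If some answer, at $q'\in\{q,\top\}$, differs from its estimate by more than $2\tau$, multiply the corresponding $\hat\nu(a,v)$ by $\exp(\pm\tau q'(a,v))$ and normalize. The sign is that of the answer minus the estimate.
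3. Append $q$ to the basis, keeping the vectors $\hat\nu$ of existing triples.

### 5.2 Analysis

Assume the hypothesis of Theorem 1. We use the following observation twice.

$(\ast)$ *Among any $T$ counterexamples, at least $\xi T$ are satisfied by a common row $w$.*

Indeed, their masses sum to at least $\xi T$, while $P$ has mass at most 1.

**Lemma 4.** *There are at most $48d\ln M/\xi$ updates of type 1.*

*Proof.* Suppose a row $x$ is escaped in $T$ of these updates. Its total weight is then at most $m(1+1/2d)^T\le Me^{T/2d}$. By $(\ast)$ and Lemma 3(2), one attribute has been doubled at least $\xi T/(4\Gamma^2)=T/d$ times. Hence $2^{T/d}\le Me^{T/2d}$, and so $T\le6d\ln M$.

In each update of type 1 we have $P(\tilde q-q)\ge\xi/4$. The escaped rows therefore have mass at least $\xi/8$. Integrating the bound on $T$ over $x$ proves the lemma. ∎

The updates of type 1 divide the run into *epochs*. Within an epoch, the measure on tuples and every vector $\nu$ are fixed.

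**Lemma 5.** *In one epoch, each triple receives at most $2\ln(M+1)/\tau^2$ updates of type 2.*

*Proof.* In such an update, the true moment differs from its estimate by more than $\tau$, in the direction of the update. By Hoeffding's lemma, $\mathrm{KL}(\nu\,\|\,\hat\nu)$ decreases by at least $\tau^2-\tau^2/8$. It starts at most $\ln(M+1)$ and stays non-negative. ∎

**Lemma 6.** *Suppose that $q$ causes an update of type 3 when $k\le\bar k$. Then for some $j\in[s]$,*
$$\rho_j:=\min_{u_j\in\mathbb R^k}\Big\{\big\|F_{q,j}-\sum_iu_{j,i}F_{h_i,j}\big\|^2+\lambda|u_j|^2\Big\}>\lambda.$$

*Proof.* The first two updates did not apply. Thus $P(\tilde q-q)<\xi/2$, and all estimated moments at $q$ and $\top$ are within $3\tau$ of the truth. Writing $u_0$ for the scalar 1, we have for every $u$
$$|\hat J(u)-J(u)|\le3\tau\sum_{j=1}^s\big(\|u_j\|_1+\|u_{j-1}\|_1\big)^2\le12\tau\bar k(1+|u|^2)\le\frac{\lambda+J(u)}2.\tag{1}$$
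In particular $\hat J(u)\ge\lambda(|u|^2-1)/2$, so $\hat J$ has a unique minimizer $\hat u$.

Suppose that every $\rho_j\le\lambda$, and let $u^*$ collect the minimizers in the statement. At $u^*$, put $e_j=\|F_{q,j}-\psi_j\|$, so that $e_0=0$. For every $u$ we have the identity
$$\psi_j-q^{(j)}\psi_{j-1}=q^{(j)}(F_{q,j-1}-\psi_{j-1})-(F_{q,j}-\psi_j).\tag{2}$$
It gives
$$J(u^*)\le\sum_j\big(2e_{j-1}^2+2e_j^2+\lambda|u^*_j|^2\big)\le4s\lambda.$$
By (1),
$$J(\hat u)\le2\hat J(\hat u)+\lambda\le2\hat J(u^*)+\lambda\le3J(u^*)+2\lambda\le14s\lambda.$$

Now apply (2) at $\hat u$, for $j=1,\dots,s$. Multiplication by $q^{(j)}$ does not increase norms, so
$$\|F_{q,s}-\psi_s\|\le\sum_j\|\psi_j-q^{(j)}\psi_{j-1}\|\le\sqrt{sJ(\hat u)}\le4s\sqrt\lambda.$$
Also $|\hat u|^2\le14s$. Hence $p(q)$ differs from $\int\psi_s$ by at most $3\tau\sqrt{14s\bar k}\le s\sqrt\lambda$. Therefore
$$|p(q)-P(\tilde q)|\le5s\sqrt\lambda=\xi/2.$$
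It follows that $|p(q)-P(q)|<\xi$, although $q$ is a counterexample. ∎

**Lemma 7.** *The basis never reaches size $\bar k$.*

*Proof.* Suppose it does, and label each basis query with an index $j$ from Lemma 6. By the pigeonhole principle and $(\ast)$, some
$$k'\ge\xi\bar k/s\ge3\Gamma^2/\lambda$$
of these queries share a label $j$ and a satisfying row $w$. Let $W$ be the matrix whose rows are their functions $F_{q,j}$, in order of arrival. Scale each column by the square root of the mass of its tuple.

Compute $\det(I+WW^{\mathsf T}/\lambda)$ by successive Schur complements. Each factor is $1+\rho'/\lambda$, where $\rho'$ is the minimum in Lemma 6 taken over the earlier rows of $W$ only. Since $\rho'\ge\rho_j>\lambda$, the determinant is at least $2^{k'}$.

By Lemma 3(1), $W$ is a product of two matrices with Frobenius norms at most $\sqrt{k'}$ and $\Gamma$. Its singular values $\sigma_i$ therefore sum to at most $\Gamma\sqrt{k'}$. Since $\ln(1+z^2)\le z$ for $z\ge0$,
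$$k'\ln2\le\sum_i\ln(1+\sigma_i^2/\lambda)\le\Gamma\sqrt{k'/\lambda}.$$
Thus $k'<3\Gamma^2/\lambda$, a contradiction. ∎

*Proof of Theorem 1.* By Lemma 7, an epoch has fewer than $\bar k$ updates of type 3 and at most $s(s\bar k+1)^2$ triples. Lemmas 4 and 5 bound the other updates. A revision makes one oracle call, plus at most two per triple. All these quantities, and $1/\tau$, are $(\Gamma\log M/\xi)^{O(1)}$. The time bounds follow from Section 5.1. ∎

## 6 Answering Predicate Queries Privately

Fix a guess $\Gamma\ge2$, and let $Q$ denote the queries received so far. The procedures below may *abort*, which signals that the guess is too small. In Sections 6.1 and 6.2 we assume that all comparisons are faithful.

### 6.1 Counting Within One Group

Let $g:\mathbb D\to[-1,1]$ be a public function whose support contains at most $c\le n$ rows of $D$. Let $U$ be a public set that may change between queries, in such a way that $U\cap\operatorname{supp}g$ only shrinks.

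**Proposition 2 (Tracker).** *For $\zeta\in(0,1]$ there are $K'=(\Gamma\log M/\zeta)^{O(1)}$ and a procedure with the following properties when $c\ge K'\eta$.*

1. *On each predicate query $q$, it returns $(q\,g\,\mathbf 1_U)(D)$ to within $\zeta c$, or aborts. It aborts only if $\gamma_2^{\rm ov}(Q)>\Gamma$.*
2. *It makes at most $K'$ ties in total, and charges only rows in the support of $g$.*
3. *It uses $(nM\Gamma/\zeta)^{O(1)}$ steps per query, given the values of $g$ and $\mathbf 1_U$ on $D$.*

*Proof.* We treat the positive and negative parts of $g$ separately. It thus suffices to obtain error $11\xi c$ for $g\ge0$, where $\xi=\zeta/22$. Take $K$ from Theorem 1, and let $K'\ge2K+2/\xi$.

Let $U_0$ be the current value of $U$. Run the learner on the measure
$$P(f)=(f\,g\,\mathbf 1_{U_0})(D)/c.$$
Measurement implements its oracle. Abort if its total of counterexamples and oracle calls exceeds $K$. By Theorem 1, this implies $\gamma_2^{\rm ov}(Q)>\Gamma$.

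Given $q$, let $p=p(q)$. Below, comparing with $z$ means comparing $qg\mathbf 1_{U_0}$ with $zc$. Recall that $\eta/c\le\xi$.

- If $p<5\xi$, compare with $7\xi$. On BELOW, return 0; here $P(q)\le8\xi$. Otherwise $P(q)\ge6\xi$, and $q$ is a counterexample.
- If $p\ge5\xi$, compare with $2\xi$.
  - On BELOW, return 0; here $P(q)\le3\xi$.
  - On TIE, we have $\xi\le P(q)\le3\xi$, and $q$ is a counterexample.
  - On ABOVE, we have $P(q)\ge\xi$. Compare with $p-2\xi$ and with $p+2\xi$. If the outcomes are ABOVE and BELOW respectively, return $pc$; here $|p-P(q)|\le3\xi$. Otherwise $q$ is a counterexample.

On a counterexample, measure $qg\mathbf 1_{U_0}$, return the result, and pass $q$ to the learner. Every answer is within $8\xi c$ of $cP(q)$. Ties occur only on counterexamples and oracle calls, so there are at most $3(K+1)$ of them.

It remains to follow the changes in $U$. Before each query, compare $g\mathbf 1_{U_0\setminus U}$ with $2\xi c$. On BELOW, using $U_0$ in place of $U$ adds error at most $3\xi c$. Otherwise, restart with $U_0=U$ and a new learner. Each restart permanently removes weight at least $\xi c$. Hence there are at most $1/\xi$ restarts, each with at most one further tie. Enlarging $K'$ completes the proof. ∎

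The learner's prediction may be wrong on any number of queries of small mass. This costs no privacy, because the tracker pays only when it finds a query that is both heavy and mispredicted.

### 6.2 Composing Groups in Parallel

A tracker on the whole data set has error proportional to $n$. We now obtain error proportional to a bound $c\le n$ on the counts.

**Proposition 3.** *For $\alpha\in(0,1]$ there are $K''=(\Gamma\log(nM)/\alpha)^{O(1)}$ and a procedure with the following properties, provided that $c\ge K''\eta$ and that every query it receives is a predicate query with $q(D)\le c$.*

1. *On each query, it returns $q(D)$ to within $\alpha c$, or aborts. It aborts only if $\gamma_2(Q)>\Gamma$.*
2. *It charges each row at most $K''$ in total.*
3. *It uses $(nM\Gamma/\alpha)^{O(1)}$ steps per query.*

The idea is to approximate the constant 1, on the rows that satisfy $q$, by a combination of tracked functions with small support. If this fails, the residual becomes a new tracked function. Set
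$$L=\lfloor\log n\rfloor+2,\quad\sigma=\frac{\alpha}{3L},\quad B=\frac{36\Gamma^2}{\sigma^2},\quad\mu=\frac{\sigma^2}{64},\quad\theta=\frac{\mu^2}{24B^2},\quad\zeta=\frac{\mu\theta}{3B}.$$
Let $K'$ be the number given by Proposition 2 for accuracy $\zeta/B$. We take $K''\ge K'+2/\sigma$.

**Levels and groups.** The domain is partitioned into public sets $U_1,\dots,U_L$, starting with $U_1=\mathbb D$. Each level has its own list of *groups* $G_i$ and *features* $r_i:\mathbb D\to\mathbb R$, where $r_i$ vanishes outside $G_i$. A group lies inside its level when it is created, and contains at most $c$ rows of $D$.

The *load* of a row at a level is
$$\sum_i\big(\mathbf 1_{G_i}(x)+r_i(x)^2\big).$$
A row moves to the next level as soon as its load exceeds $B$.

Fix a level, and write $U$ for its current set of rows. The level runs a tracker of accuracy $\zeta/B$ for each of the functions $\mathbf 1_{G_i}$, $r_i$ and $r_ir_j$, restricted to $U$ and divided by $B$. These functions take values in $[-1,1]$. Rows never return to a level, and new arrivals lie in none of its groups. Thus Proposition 2 applies.

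**Answering a query.** Process the levels in the order $L,\dots,1$ and add their answers. In this order, every row is counted once. At a given level, write
$$\langle f\rangle=\frac1c\sum_{x\in D\cap U}q(x)f(x).$$
The target is $c\langle1\rangle$, and $\langle1\rangle\le1$.

1. Pass $q$ to all trackers, and abort if one of them does. This gives every $\langle\mathbf 1_{G_i}\rangle$, $\langle r_i\rangle$ and $\langle r_ir_j\rangle$ to within $\zeta$. Let $H$ be the set of $i$ for which the estimate of $\langle\mathbf 1_{G_i}\rangle$ is at least $2\theta$.
2. Let $y=(\langle r_i\rangle)_{i\in H}$ and $S=(\langle r_ir_j\rangle)_{i,j\in H}$, with estimates $\hat y$ and $\hat S$. Put
$$u=(\hat S+\mu I)^{-1}\hat y,\qquad p=u\cdot\hat y,\qquad r=q\,\mathbf 1_U\Big(1-\sum_{i\in H}u_ir_i\Big).$$
3. Compare $q\mathbf 1_U$ with $(p-2\sigma)c$ and with $(p+2\sigma)c$. If the outcomes are ABOVE and BELOW respectively, answer $pc$.
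4. Otherwise, abort if this is level $L$. At any other level, measure $q\mathbf 1_U$ and answer with the result. Add the group $\{x\in U:q(x)=1\}$ with feature $r$, move the overloaded rows, and start the new trackers.

The next lemma shows that a new feature is nearly orthogonal to all the old ones.

**Lemma 8.** *The matrix $\hat S+\mu I$ is invertible, and*
$$\langle r^2\rangle\le2,\qquad\sum_i\langle rr_i\rangle^2\le9\mu,\qquad\big|\langle r\rangle-(\langle1\rangle-p)\big|\le\sqrt\mu/2,$$
*where the sum is over all existing features of the level.*

*Proof.* Rows in $U$ have load at most $B$. Hence $\sum_i\langle\mathbf 1_{G_i}\rangle\le B$ and $\sum_i\langle r_i^2\rangle\le B$. Since $\zeta\le\theta$, we have $\langle\mathbf 1_{G_i}\rangle\ge\theta$ for $i\in H$, and $\langle\mathbf 1_{G_i}\rangle\le3\theta$ for $i\notin H$. In particular $|H|\le B/\theta$. Thus $|\hat y-y|$ and the operator norm of $\hat S-S$ are at most $\zeta B/\theta=\mu/3$. Invertibility follows, as $S$ is positive semidefinite.

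We may write $(S+\mu I)u=y+e$, where $|e|\le\mu(1+|u|)/3$. Then
$$\langle r^2\rangle=\langle1\rangle-2u\cdot y+u^{\mathsf T}Su=\langle1\rangle-u^{\mathsf T}Su-2\mu|u|^2+2u\cdot e.$$
Since $2u\cdot e\le\mu/3+\mu|u|^2$, we obtain $\langle r^2\rangle+\mu|u|^2\le2$. This gives the first inequality, and also $|u|\le\sqrt{2/\mu}$. The third inequality follows from $\langle r\rangle=\langle1\rangle-u\cdot y$ and $|u|\,\mu/3\le\sqrt\mu/2$.

For the second, the vector $(\langle rr_i\rangle)_{i\in H}$ equals $y-Su=\mu u-e$. Its squared norm is at most $5\mu$. Next, $r(x)^2\le(1+|u|\sqrt B)^2\le8B/\mu$ for every $x$. By Cauchy–Schwarz,
$$\sum_{i\notin H}\langle rr_i\rangle^2\le\sum_{i\notin H}\langle r^2\mathbf 1_{G_i}\rangle\langle r_i^2\rangle\le\frac{8B}{\mu}\cdot3\theta\cdot B=\mu.\qquad∎$$

Whenever step 4 is reached, $|\langle1\rangle-p|\ge\sigma$. By Lemma 8,
$$|\langle r\rangle|\ge\sigma-\sqrt\mu/2>0.\tag{3}$$

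**Lemma 9.** *Suppose $\gamma_2(Q)\le\Gamma$. Let $n_\ell$ be the number of rows of $D$ that have ever been in $U_\ell$. Then $n_{\ell+1}\le n_\ell/2$.*

*Proof.* Fix a factorization $q(x)=\mathbf e_q\cdot\mathbf v_x$ of $Q$. It is used only in the analysis. Let $\phi(x)=(r_i(x))_i$ be the current vector of features of level $\ell$, and define
$$\Psi=\min_\Theta\Big\{\frac1c\sum_{x\in D\cap U}|\mathbf v_x-\Theta\phi(x)|^2+\|\Theta\|_F^2\Big\}\ge0.$$
Regard the level as initially empty, so that $\Psi=0$. A row that arrives has $\phi(x)=0$, and so raises $\Psi$ by at most $\Gamma^2/c$. A row that leaves does not raise $\Psi$. We claim that each new feature lowers $\Psi$ by at least $\sigma^2/6$.

Let $\Theta$ be the minimizer just before $q$ creates the feature $r$. Put $\mathbf d_x=\mathbf v_x-\Theta\phi(x)$ and $\mathbf a=\Theta^{\mathsf T}\mathbf e_q$. With sums over $D\cap U$, optimality gives $\Theta=\frac1c\sum_x\mathbf d_x\phi(x)^{\mathsf T}$. Therefore
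$$|\mathbf a|^2=\frac1c\sum_x\big(q(x)-\mathbf a\cdot\phi(x)\big)\big(\mathbf a\cdot\phi(x)\big)\le\frac1{4c}\sum_xq(x)^2\le\frac14.$$
Since $r$ vanishes where $q$ does,
$$T:=\frac1c\sum_xr(x)\,\mathbf e_q\cdot\mathbf d_x=\langle r\rangle-\sum_i\mathbf a_i\langle rr_i\rangle.$$
By (3) and Lemma 8, $|T|\ge\sigma-2\sqrt\mu=3\sigma/4$.

Extend $\Theta$ by the column $(T/3)\mathbf e_q$ for the new feature. The objective changes by at most
$$-\frac{2T^2}3+\frac{T^2}9\big(\langle r^2\rangle+1\big)\le-\frac{T^2}3\le-\frac{\sigma^2}6.$$
This proves the claim.

The level therefore has at most $6\Gamma^2n_\ell/(\sigma^2c)$ features. Each adds $c(\langle1\rangle+\langle r^2\rangle)\le3c$ to the total load of $D$. This total is thus at most $18\Gamma^2n_\ell/\sigma^2=Bn_\ell/2$. Every row that leaves has load more than $B$, and the lemma follows. ∎

*Proof of Proposition 3.* Each level has error at most $3\sigma c$, so the total error is at most $\alpha c$.

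Suppose $\gamma_2(Q)\le\Gamma$. Then no tracker aborts. By Lemma 9, level $L$ never contains a row of $D$, so by (3) it never reaches step 4. Hence the procedure does not abort.

The remaining claims hold whatever the value of $\gamma_2(Q)$. At each level, a row lies in at most $B+1$ groups. Steps 3 and 4 make ties only when a group is created or the procedure aborts. They then make at most three, charged only to rows of $U$ that satisfy $q$. A row also lies in the support of at most $3B^2$ trackers per level. Its total charge is thus at most $L(3B+6+3B^2K')$, and we take $K''$ to be at least this large.

Finally, by (3) every group contains a row of $D$. So each level has at most $n(B+1)$ groups. The level and features of a given row can be computed by replaying the creation of these groups. This gives the time bound. ∎

### 6.3 The Mechanism

**Theorem 2 (Main theorem).** *There is an absolute constant $\kappa$ for which the following holds. Let $\alpha,\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$, and put*
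$$E(z)=\left(\frac{(2+z)\log(nM)}{\alpha}\right)^{\kappa}\frac{\log(t/\beta)\log(1/\delta)}{\epsilon}.$$
*For each of the two guarantees below, there is an $(\epsilon,\delta)$-differentially private mechanism that answers $t$ adaptively chosen predicate queries $q_1,\dots,q_t$ on a data set $D$ of at most $n$ rows, in time $\operatorname{poly}(n,M,t,1/\alpha)$. With probability at least $1-\beta$, its answers $o_i$ satisfy the guarantee for every $i$, where $Q^i=\{q_1,\dots,q_i\}$.*

*(a)* $\ |o_i-q_i(D)|\le\max\{\alpha\,q_i(D),\ E(\gamma_2(Q^i))\}$.

*(b)* $\ |o_i-q_i(D)|\le\max\{\alpha n,\ E(\gamma_2^{\rm ov}(Q^i))\}$.

*Proof.* We begin with (a). The mechanism runs in phases, with guesses $\Gamma=2,4,8,\dots$. The phase with guess $\Gamma$ starts with fresh charges, and uses Lemma 1 with parameters $\epsilon/\Gamma$, $\delta/\Gamma$ and $\beta/\Gamma$. When a phase aborts, the next one starts with the current query.

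**One phase.** Let $K''$ be given by Proposition 3 for accuracy $\alpha/8$, and set $C=LK''+1$. Let $N=t(nM\Gamma/\alpha)^{O(1)}$ bound the number of comparisons that the proposition allows to $L$ copies of its procedure. These choices determine $\eta$. Put $c_{\min}=K''\eta$, so that
$$c_{\min}\le\left(\frac{\Gamma\log(nM)}{\alpha}\right)^{O(1)}\frac{\log(t/\beta)\log(1/\delta)}{\epsilon}.$$

Run one copy of the procedure for each $c\in\{n,n/2,n/4,\dots\}$ with $c\ge c_{\min}$. There are at most $L$ copies. Submit each query to the copies in decreasing order of $c$, and stop at the first estimate that is at least $c/4$. Return this estimate, or 0 if there is none.

The phase aborts if a copy does. It also aborts if it meets a singular matrix in step 2 of Section 6.2, or is about to exceed $N$ comparisons. If a phase with $\Gamma\ge\sqrt t$ aborts, all remaining queries receive the answer 0.

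**Privacy and time.** Each phase accesses $D$ only through comparisons of public functions. Lemma 1 and sequential composition give $(\epsilon,\delta)$-differential privacy, since $\sum_\Gamma1/\Gamma\le1$. Every phase has $\Gamma\le2\sqrt t$ and makes at most $N$ comparisons, so the running time is polynomial.

**Accuracy.** With probability at least $1-\beta$, the event of Lemma 1 holds in every phase. Assume it does. We maintain by induction that all comparisons are faithful, and that copy $c$ receives only queries with $q(D)\le c$.

While these two statements hold, every charge is at most $LK''<C$. No row is omitted, so the next comparison is faithful. The first copy has $c=n\ge q(D)$. If copy $c$ returns an estimate below $c/4$, then $q(D)\le c/4+c/8\le c/2$, as the next copy requires. This completes the induction.

If the mechanism returns the estimate of copy $c$, then $q(D)\ge c/8$, and the error is at most $\alpha c/8\le\alpha\,q(D)$. If it returns 0, then $q(D)<c_{\min}$. A phase aborts on $q_i$ only if $\gamma_2(Q^i)>\Gamma$, which is impossible when $\Gamma\ge\sqrt t$. Thus $q_i$ is answered in a phase with $\Gamma\le\max\{2,2\gamma_2(Q^i)\}$. This proves (a).

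For (b), each phase instead runs a single tracker, with $g=1$, $U=\mathbb D$, $c=n$ and $\zeta=\alpha$. Take $C=K'+1$ and $c_{\min}=K'\eta$. If $n<c_{\min}$, the phase answers 0 to every query, with error less than $c_{\min}$. Otherwise Proposition 2 gives error at most $\alpha n$, and the phase aborts on $q_i$ only if $\gamma_2^{\rm ov}(Q^i)>\Gamma$. The rest of the argument is unchanged. ∎

## 7 Related Work

Smith et al. [25] posed the optimal use of parallel composition as a computational problem for predicate queries, building on the hardness result of Xiao and Tao [27]. Individual privacy accounting [8] benefits from small overlap without computing it. Neither approach gains anything when a data row satisfies all the queries, as can happen in Example 1.

HDMM [18] searches restricted families of strategies for predicate workloads. Later mechanisms are optimal among Gaussian matrix mechanisms for marginals and certain product workloads [15, 28], and He et al. [13] improve on them for general workloads. We know of no bound on their distance from the optimum for arbitrary conjunctions of unbounded width. Proposition 1 limits what any efficient computation of a strategy and its cost can guarantee.

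The closest guarantees to ours are those of Nikolov, Tang and Ullman [21] for oblivious online queries, and of Nikolov and Tang [20] for adaptive ones. They obtain additive error $\gamma_2(Q)\operatorname{polylog}|\mathbb D|$ for arbitrary linear queries. Private multiplicative weights [12] and its offline relative-error version PREM [9] need no bound on $\gamma_2(Q)$. All four take time polynomial in $|\mathbb D|$, and their error bounds grow polynomially with $m$. Our dependence on $\gamma_2(Q)$ is much worse than that of [20, 21]. In exchange, our running time is polynomial in $M$, and our additive error is polylogarithmic in $M$.

Polynomial approximation releases all conjunctions of width $k$ on binary attributes, to constant normalized accuracy, in time $m^{O(\sqrt k)}$ [26]. Gupta et al. [10] showed that the class of all conjunctions cannot be released accurately using polynomially many statistical queries. Our results depend on the workload actually asked, and place no bound on its width.

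Several of our tools have known sources.

- The reduction from private query release to online learning follows [11, 12].
- Paying only for outcomes near a threshold is due to Bun, Steinke and Ullman [3]. Individual charging is due to Kaplan, Mansour and Stemmer [14]. Cohen and Lyu [5] generalize both, and use the device of running a test twice.
- The doubling of attribute weights is that of Winnow [17] and of reweighting algorithms for hitting sets [2].
- Keeping a basis for every prefix of a product is familiar from multiplicity automata [1], identity testing [24] and tensor trains [23].
- Lemma 7 uses a standard determinant potential [4].
- Passing from an average load to a maximum load by repeatedly setting rows aside has precedents in [9, 21, 22].

Our contribution lies in using overlap to control partial conjunctions (Lemmas 3 and 7), in the resulting efficient learner, and in the reduction of Section 6.2.

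## 8 Limitations

- The exponent $\kappa$ given by our proof is in the hundreds. We have not optimized it, and we report no experiments.
- Theorem 2(a) allows relative error $\alpha$. We do not prove a purely additive bound that is polynomial in $\gamma_2(Q)$ and polylogarithmic in $n$. Nor do we prove that a polynomial loss in $\gamma_2(Q)$ is necessary.
- Predicates are given as tables, so the running time is polynomial in the size of each attribute. We also assume exact real arithmetic.
- The guarantee is approximate differential privacy. We make no claim for pure or Gaussian differential privacy.

## 9 Conclusion and Future Work

For predicate queries, a polynomial-time online mechanism can exploit any structure that makes the best matrix mechanism accurate, up to a polynomial loss and a small relative error. This holds although the error of that matrix mechanism is NP-hard to estimate. Overlap is used twice in the proof. Queries that overlap can be learned efficiently, and groups that overlap little can be composed in parallel.

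The main open question is whether the relative error can be removed. It would also be interesting to find the smallest exponent of $\gamma_2(Q)$ that is achievable in polynomial time, and to determine which other succinct query classes admit such a mechanism.

## Appendix A: Proofs

**Proof of Lemma 1.** If $|S-z|>\eta$, each coin falls on the wrong side with probability at most $e^{-\eta/b}$. A union bound proves the second assertion.

For privacy, fix the analyst's coins, and let $D$ and $D'$ differ in one copy of $x$. Condition on the history before a comparison. Let $p$ be the probability of heads under $D$. Under $D'$, the log-odds of heads are shifted by some $a$ with $|a|\le1/b$. Moreover, $a=0$ if $f(x)=0$ or if the charge of $x$ has reached $C$.

Let $X\in\{0,1,2\}$ be the number of heads. The probability of the outcome under $D$, divided by its probability under $D'$, is
$$R=Z^2e^{-aX},\qquad\text{where }Z=1-p+pe^a.$$
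Put $\omega=2\ln(1/\delta)/\epsilon\ge1$ and $y=\omega a$, so that $|y|\le1/(4\sqrt C)$. By Jensen's inequality, $Z^\omega\le Z_+:=1-p+pe^y$. With $w=p(1-p)$,
$$
\begin{aligned}
\mathbb E_D\big[R^\omega e^{-2y^2\mathbf 1[X=1]}\big]
&=Z^{2\omega}\Big[(1-p+pe^{-y})^2-2we^{-y}\big(1-e^{-2y^2}\big)\Big]\\
&\le\big(1+2w(\cosh y-1)\big)^2-2wZ_+^2e^{-y}\big(1-e^{-2y^2}\big).
\end{aligned}
$$
For $|y|\le1/4$, the first term is at most $1+2.1wy^2$. Also $Z_+^2e^{-y}\ge e^{-|y|}\ge0.77$ and $1-e^{-2y^2}\ge1.8y^2$. So the subtracted term is at least $2.7wy^2$, and the expectation is at most 1.

At most $C$ ties have $a\ne0$, so the sum of $2y^2$ over all ties is at most $1/8$. Multiplying over the comparisons, the likelihood ratio $\mathcal R$ of the transcript satisfies $\mathbb E_D[\mathcal R^\omega]\le e^{1/8}$. By Markov's inequality,
$$\Pr_D[\mathcal R>e^\epsilon]\le e^{1/8}\delta^2\le\delta.$$
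This implies $(\epsilon,\delta)$-differential privacy. ∎

**Proof of Proposition 1.** Take a graph on $[t]$ with clique number $\omega$. For each non-edge $\{i,j\}$, create an attribute with values $i$ and $j$. Query $q_i$ requires the value $i$, query $q_j$ requires $j$, and the other queries accept both. Also give each query a binary attribute of its own, which it requires to equal 1. Then $M=O(t^2)$.

The sets of queries satisfied by rows are exactly the cliques of the graph, including the empty one. By Lemma 2 and $\gamma_2(Q)\le\sqrt{\gamma(Q)}$,
$$\sqrt\omega/2\le\gamma_2(Q)\le\sqrt\omega.$$
An estimate $g$ as in the statement would give
$$\omega\le\min\{t,4g^2\}\le t^{1-1/\kappa}(4g^2)^{1/\kappa}=O\big(t^{1-1/\kappa}\log^2t\big)\,\omega.$$
Zuckerman [29] proved that approximating $\omega$ to within a factor of $t^{1-\varepsilon'}$ is NP-hard for every constant $\varepsilon'>0$. ∎
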